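# SHARP ASYMPTOTIC CRAMÉR-RAO BOUNDS FOR ESTIMATOR SEQUENCES WHICH LOSE MASS AT INFINITY

Claude

*Autonomous unpublished manuscript*

Pfanzagl's asymptotic Cramér-Rao bound for i.i.d. samples admits estimator sequences which keep their rate only with probability $\pi_0$, at the price of a leading factor $\pi_0^2$. We determine the best possible factor in three settings. For a single, arbitrary sequence of alternatives it is $\pi_0^2$. For LAN-families it is an explicit function $J(\pi_0)$, the least Fisher information of a measure of mass $\pi_0$ lying below the standard normal distribution. For these families we also describe all defective limit distributions with finite second moment. The third setting concerns affine functionals on convex nonparametric models whose modulus is a power and is attained by symmetric, uniformly small perturbations. There we find the least variance, to first order, as the permitted bias tends to zero. The factor is now a smaller function $J_0(\pi_0)$, and $J/J_0\to\pi^2=9.86\ldots$ as $\pi_0\to0$.

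*AMS subject classifications:* 62F12, 62G05, 62G20.
*Keywords and phrases:* Cramér-Rao bound, asymptotic unbiasedness, abstention, Fisher information, obstacle problem.

## 1 Introduction

Asymptotic moments defined by truncation ignore the part of a distribution which moves off to infinity. The asymptotic Cramér-Rao bound of Pfanzagl (2001) allows for this. It contains the probability $\pi_0$ that the standardized error stays bounded, and its leading term is $\pi_0^2$ times the Chapman-Robbins bound. Pfanzagl applies it to LAN-families with $\pi_0=1$, where it gives the variance $\sigma^2$ of the Convolution Theorem. He also applies it to nonparametric models with any $\pi_0>0$, where it gives an infinite variance. Neither application reveals the true dependence on $\pi_0$.

The case $\pi_0<1$ has a statistical meaning. An estimator which escapes to infinity has declined to answer. Pfanzagl's condition then asks for unbiasedness given that there is an answer, and the question is how much precision at a given distribution $P_0$ can be bought by abstaining. Abstaining independently of the data multiplies the truncated variance by $\pi_0$. The factor $\pi_0^2$ leaves room for much more.

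We shall see that neither factor is right for LAN-families. The attainable bound is $J(\pi_0)\sigma^2$, where $J$ is explicit and
$$\pi_0^2<J(\pi_0)<\pi_0\quad(0<\pi_0<1),\qquad J(\pi_0)\sim\frac{\pi^2\,\pi_0}{2\log(1/\pi_0)}\quad(\pi_0\to0).$$
For regular estimator sequences the bound is $\pi_0\sigma^2$. Hence unbiasedness and regularity lead to the same bound only if $\pi_0=1$. In place of the Convolution Theorem we obtain a necessary and sufficient condition for a measure with finite second moment to be a limit distribution.

For a class of convex nonparametric models, which includes a Lipschitz density at a point where $P_0$ is flat, we determine exactly how the variance diverges as the bias tends to zero. The factor $J_0$ occurring here differs from $J$. All our estimators attaining these bounds depend on $P_0$, the point at which the variance is evaluated.

Several lines of earlier work are close to ours.

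- Low (1995) found the exact trade-off between bias and variance for linear functionals in white noise. Liu and Brown (1993) and Derumigny and Schmidt-Hieber (2023) give lower bounds in other models. Their moment conditions exclude a loss of mass.
- For a *given* selection rule, conditionally unbiased estimators appear in Cohen and Sackrowitz (1989) and Tian and Taylor (2018), and conditional Cramér-Rao bounds in Chaumette et al. (2005). Here the selection rule is optimized as well.
- Our way of minimizing Fisher information is that of Huber (1964). His solution for Kolmogorov neighbourhoods already joins a tangent function to the identity.
- An obstacle problem of the same form occurs in Gendra et al. (2013), for Bayesian quantum estimation with abstention.

To my knowledge, the sharp bounds under unbiasedness and the description of the limit distributions are new.

Section 2 treats arbitrary sequences of alternatives, Section 3 LAN-families, and Section 4 nonparametric models. Four lemmas are deferred to Section 5.

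## 2 The general result

We consider a functional $\kappa:\mathfrak P\to\mathbf R$ on a family of mutually absolutely continuous probability measures, a fixed $P_0\in\mathfrak P$, and a rate $c_n>0$. Estimators $\kappa^{(n)}$ are real measurable functions of $n$ independent observations $x_1,\dots,x_n$. Put
$$K_n:=c_n(\kappa^{(n)}-\kappa(P_0)),\qquad L_u[y]:=y1_{[-u,u]}(y),$$
and
$$\pi_0:=\lim_{u\to\infty}\liminf_{n\to\infty}P_0^n\{|K_n|\le u\},\qquad V:=\lim_{u\to\infty}\liminf_{n\to\infty}\int L_u[K_n]^2dP_0^n.\tag{2.1}$$
We write $\overline V$ for the version of $V$ with $\limsup$ in place of $\liminf$. The asymptotic bias along a sequence $P_n\in\mathfrak P$ is
$$B(P_n):=\limsup_{u\to\infty}\limsup_{n\to\infty}\Big|\int L_u[c_n(\kappa^{(n)}-\kappa(P_n))]\,dP_n^n\Big|.\tag{2.2}$$
Following Pfanzagl (2001, Definition 2.1), we call the estimator sequence *asymptotically unbiased along* $P_n$ if $B(P_n)=0$, and *at* $P_0$ if this holds for the constant sequence. The $\chi^2$-distance $X(P_0;P)$ is the norm of $dP/dP_0-1$ in $L_2(P_0)$.

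Limits of estimators will be taken in the one-point compactification $\overline{\mathbf R}=\mathbf R\cup\{\infty\}$, with $L_u[\infty]:=0$. The event that the limit variable is finite is always called $A$, and $E[Y;A]$ is the integral of $Y$ over $A$.

**Theorem 2.1** *(a) Assume that $c_n|\kappa(P_n)-\kappa(P_0)|$ is bounded, with lower limit $r>0$, and that $\limsup X(P_0^n;P_n^n)=a\in(0,\infty)$. If $\kappa^{(n)}$ is asymptotically unbiased at $P_0$ and along $P_n$, and $\pi_0>0$, then*
$$V\ge\frac{\pi_0^2r^2}{a^2}\Big(1-\frac{a^2(1-\pi_0)}{\pi_0}\Big)^+.\tag{2.3}$$

*(b) For all $r,a>0$ and $\pi_0\in(0,1]$ there are a model and an estimator sequence as in (a) for which equality holds.*

Relation (2.5′) of Pfanzagl (2001) has $a^2/\pi_0$ in place of $a^2(1-\pi_0)/\pi_0$. (His Corollary 2.3 is printed with the leading factor $\pi_0$; its proof gives $\pi_0^2$.) The improvement in (a) is slight, and comes from centering as in Chapman and Robbins (1951). Part (b) shows that no more can be extracted from $r$, $a$ and $\pi_0$, even for product measures. We do not consider the Hellinger version of the bound.

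**Proof** (a). Assume $V<\infty$. The densities $\Lambda_n:=dP_n^n/dP_0^n$ are eventually bounded in $L_2(P_0^n)$. By Lemma 5.1 there is a subsequence along which $(K_n,\Lambda_n)\Rightarrow(K,\Lambda)$ and $c_n(\kappa(P_n)-\kappa(P_0))\to d$, where
$$q:=\Pr(A)\ge\pi_0,\quad E[K^2;A]\le V,\quad |d|\ge r,\quad E\Lambda=1,\quad \operatorname{Var}\Lambda\le a^2.$$
Let $W:=K-d$ on $A$ and $W:=0$ elsewhere. Lemma 5.2(b) gives $E[K;A]=0$ and $EW\Lambda=0$. Hence
$$d^2q^2=\operatorname{Cov}(W,\Lambda)^2\le a^2\operatorname{Var}W\le a^2\big(V+d^2q(1-q)\big).$$
Thus $V\ge r^2q\,(q(1+a^{-2})-1)^+$. The right side is nondecreasing in $q$, and (2.3) follows.

(b). Let $P_0$ be uniform on $(0,1)$, and let $e^\lambda=1+a^2$. For $n>\max\{1,\lambda\}$, let the density of $P_n$ be $1/n$ on $(0,\lambda/n)$ and constant elsewhere. The integral of its square is $1+\lambda/n+O(n^{-2})$, so $X(P_0^n;P_n^n)\to a$. Put $\kappa(P_0):=0$ and $\kappa(P_n):=r/c_n$.

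Let $D_n$ be the event that some observation falls in $(0,\lambda/n)$. Then $P_n^n(D_n)\to0$ and $P_0^n(D_n)\to w:=a^2/(1+a^2)$. Under $P_0^n$, this event is asymptotically independent of $x_1$.

If $\pi_0\ge w$, define
$$K_n:=\begin{cases}-r(\pi_0-w)/w&\text{on }D_n,\\ r&\text{on }D_n^c\cap\{x_1\le(\pi_0-w)/(1-w)\},\\ n&\text{elsewhere.}\end{cases}$$
This sequence has the prescribed $\pi_0$ and is asymptotically unbiased at $P_0$ and along $P_n$. Moreover,
$$V=r^2(\pi_0-w)^2/w+r^2(\pi_0-w)=r^2\pi_0(\pi_0/w-1),$$
which is the right side of (2.3).

If $\pi_0<w$, put $K_n:=0$ on $D_n\cap\{x_1\le\pi_0/w\}$ and $K_n:=n$ elsewhere. Both unbiasedness conditions hold again, and $V=0$. ∎

## 3 Applications to LAN-families

In this section $c_n=n^{1/2}$. Let $\kappa^*$ satisfy $\int\kappa^*dP_0=0$ and $\sigma^2:=\int\kappa^{*2}dP_0\in(0,\infty)$. For $g\in L_2(P_0)$ with mean zero, a *path with direction* $g$ is a sequence $P_n\in\mathfrak P$ such that
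$$\log\frac{dP_n^n}{dP_0^n}=n^{-1/2}\sum_{i=1}^ng(x_i)-\frac12\int g^2dP_0+o_{P_0^n}(1),\tag{3.1}$$
$$n^{1/2}(\kappa(P_n)-\kappa(P_0))\to\int g\kappa^*dP_0.\tag{3.2}$$
Hellinger differentiability suffices for (3.1). We assume that for every $t>0$ there is a path $P_{n,t}$ with direction $t\kappa^*/\sigma$, and we put
$$Z_n:=\sigma^{-1}n^{-1/2}\sum_{i=1}^n\kappa^*(x_i).$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\tau\in(0,\pi/2)$ put $b:=(2\tau\tan\tau)^{1/2}$, $k:=\tau/b$, and
$$q:=2\Phi(-b)+b\varphi(b)\,\frac{\tau+\sin\tau\cos\tau}{\tau\cos^2\tau}.\tag{3.3}$$
We shall show that $\tau\mapsto q$ is a bijection onto $(0,1)$. We may therefore define
$$J(q):=2\Phi(-b)+b\varphi(b)\,\frac{2\tau}{\sin\tau\cos\tau},\tag{3.4}$$
$$f_q(x):=\begin{cases}2k\tan kx,&|x|\le b,\\ x,&|x|>b,\end{cases}\qquad \rho_q(x):=\begin{cases}\varphi(b)\cos^2(kx)/\cos^2\tau,&|x|\le b,\\ \varphi(x),&|x|>b.\end{cases}\tag{3.5}$$
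For $q=1$ let $J(1):=1$, $f_1(x):=x$ and $\rho_1:=\varphi$.

**Theorem 3.1** *(a) Assume that $\kappa^{(n)}$ is asymptotically unbiased along $P_{n,t}$ for all $t$ in some nondegenerate interval, and that $\pi_0>0$. Then*
$$V\ge J(\pi_0)\,\sigma^2.\tag{3.6}$$

*(b) For every $q\in(0,1]$ there is an estimator sequence which is asymptotically unbiased along all paths and has $\pi_0=q$ and $V=\overline V=J(q)\sigma^2$.*

*(c) If $\overline V=J(\pi_0)\sigma^2$ in (a), then the distribution of $K_n/\sigma$ under $P_0^n$ converges vaguely to the image of $\rho_{\pi_0}(x)dx$ under $f_{\pi_0}$.*

Theorem 3.1 of Pfanzagl (2001) corresponds to $\pi_0=1$ in (a).

It is instructive to compare $J$ with what Schwarz's inequality yields. For $q\in(0,1]$ define $z_q$ by $2\Phi(-z_q)=q$, and put
$$m(q):=\int_{|x|>z_q}x^2\varphi(x)dx=q+2z_q\varphi(z_q),\qquad J_0(q):=\frac{q^2}{m(q)}.\tag{3.7}$$
For standard normal $Z$, the number $m(q)$ is the largest value of $E[Z^2;A]$ over events of probability $q$. Since $m(q)/q$ decreases, $J_0$ increases.

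**Proposition 3.2** *For $0<q<1$ we have $q^2<J_0(q)<J(q)<q$. As $q\to0$,*
$$J_0(q)\sim\frac{q}{2\log(1/q)},\qquad J(q)\sim\pi^2J_0(q).$$

For $q=1/2$ the four numbers are approximately $0.25$, $0.27$, $0.38$ and $0.5$.

The next result determines the possible limit distributions. For a measure $M$ on $\mathbf R$ with mass $q$, finite first moment and quantile function $M^{-1}:(0,q)\to\mathbf R$, put
$$I_M(s):=-\int_0^sM^{-1}(v)\,dv,\qquad 0\le s\le q.$$

**Theorem 3.3** *Let $M$ have mass $q\in(0,1]$ and a finite second moment. The following are equivalent.*

*(a) $M$ is the vague limit of the distributions of $K_n/\sigma$ under $P_0^n$, for some estimator sequence which is asymptotically unbiased along all paths.*

*(b) $\int x\,M(dx)=0$, and there is a continuously differentiable nondecreasing function $F$ with $F(-\infty)=0$, $F(\infty)=q$ and*
$$F'(x)\le\min\{\varphi(x),\,I_M(F(x))\},\qquad x\in\mathbf R.\tag{3.8}$$

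For $q=1$, relation (3.8) forces $F=\Phi$. It then says that $M$ dominates the standard normal distribution in the convex order, as the Lehmann-Scheffé theorem would suggest.

All three results are proved in the limit experiment. We call $(T,Z)$ an *unbiased pair* if $Z$ is standard normal, $T$ takes values in $\overline{\mathbf R}$, $E[T^2;A]<\infty$, and
$$E[(T-t)e^{tZ};A]=0,\qquad t\in\mathbf R.\tag{3.9}$$
By Lemma 5.3, condition (3.9) holds if and only if
$$\rho(x):=-E[T;A\cap\{Z\le x\}]\quad\text{is a density of}\quad\Pr(A\cap\{Z\in\cdot\}).\tag{3.10}$$

This gives a way to construct unbiased pairs. Take an absolutely continuous $\rho$ with $0\le\rho\le\varphi$. Given $Z$, let $A$ occur with probability $\rho(Z)/\varphi(Z)$. If $T$ is square integrable on $A$ and has there the conditional mean $-\rho'(Z)/\rho(Z)$, then (3.10) holds.

**Proof of Theorem 3.1** (i). Fix $\tau\in(0,\pi/2)$. Write $f$ and $\rho_*$ for the functions in (3.5), and $q$ and $J$ for the right sides of (3.3) and (3.4). On $[0,b]$ the function $f$ is strictly convex, with $f(0)=0$ and $f(b)=b$. Hence
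$$f(x)<x\quad\text{for }0<x<b,\qquad f'(b-)>1.\tag{3.11}$$
We have $\rho_*'=-f\rho_*$. The even function $\rho_*/\varphi$ therefore increases on $[0,b]$, and so $\rho_*\le\varphi$. The construction above yields an unbiased pair with $T=f(Z)$ on $A$.

The integrals of $\cos^2kx$ and $\sin^2kx$ over $[-b,b]$ are $b(1\pm\tau^{-1}\sin\tau\cos\tau)$. Together with $4k^2=2\tau\cot\tau$ this gives
$$\int\rho_*=q,\qquad\int f^2\rho_*=J.$$

(ii). Put $D:=4k^2-2f'+f^2$. Then $D=0$ on $(-b,b)$. In particular, $4k^2=2f'(b-)-b^2>2-b^2$ by (3.11). It follows that $D(x)=4k^2-2+x^2>0$ for $|x|>b$.

Let $(T,Z)$ be any unbiased pair, with $\rho$ as in (3.10). Since $f$ is Lipschitz, Lemma 5.3 gives $E[Tf(Z);A]=\int f'\rho$. Hence
$$E[T^2;A]=E[(T-f(Z))^2;A]+4k^2\Pr(A)-\int D\rho.$$
For the pair from (i) this reads $J=4k^2q-\int D\varphi$. Subtracting, we obtain
$$E[T^2;A]-J=E[(T-f(Z))^2;A]+4k^2(\Pr(A)-q)+\int D(\varphi-\rho).\tag{3.12}$$
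If $\Pr(A)\ge q$, all three terms on the right are nonnegative, and so $E[T^2;A]\ge J$. Equality forces $\Pr(A)=q$ and $T=f(Z)$ on $A$. Then $\rho'=-f\rho$, whence $\rho=\rho_*$.

The same conclusions hold for $q=1$. In that case $\rho=\varphi$, so $E[T\mid Z]=Z$ and $ET^2=1+E(T-Z)^2$.

(iii). The right side of (3.3) is continuous and tends to $1$ as $\tau\to0$. As $\tau\to\pi/2$ we have $b\to\infty$ and $\cos\tau=2\tau b^{-2}\sin\tau\sim\pi b^{-2}$. Therefore
$$q\sim\pi^{-2}b^5\varphi(b)\to0,\qquad J\sim b^3\varphi(b).\tag{3.13}$$
Suppose that two values of $\tau$ give the same $q$. By (ii), applied in both directions, they give the same $J$ and then the same $f$. Hence they give the same $b$, and coincide. Thus $\tau\mapsto q$ is a bijection onto $(0,1)$.

(iv). To prove (a), assume $V<\infty$. By Lemma 5.1, $(K_n/\sigma,Z_n)\Rightarrow(T,Z)$ along a subsequence, with $\Pr(A)\ge\pi_0$ and $\sigma^2E[T^2;A]\le V$. For the path $P_{n,t}$, the likelihood ratio converges jointly with these variables to $\exp(tZ-t^2/2)$, and the limit in (3.2) is $\sigma t$. Lemma 5.2(b) gives (3.9) on an interval, and Lemma 5.3 extends it to $\mathbf R$. Now (3.6) follows from (ii) with $q=\pi_0$.

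Under the assumption of (c), every subsequential limit $(T,Z)$ is in the same way an unbiased pair, with $\Pr(A)\ge\pi_0$ and $E[T^2;A]\le J(\pi_0)$. The case of equality in (ii) identifies its distribution.

Assertion (b) follows from Lemma 5.4, applied to the pair from (i), or to $T=Z$ if $q=1$. ∎

Steps (i) and (ii) also show that $J(q)$ is the minimum of $\int\rho'^2/\rho$ subject to $0\le\rho\le\varphi$ and $\int\rho=q$.

**Proof of Proposition 3.2** The first inequality is $m(q)<1$. For the optimal pair, Lemma 5.3 gives $E[TZ;A]=q$. Since $f_q$ is not linear, Schwarz's inequality yields $q^2<J(q)m(q)$.

Next, let $T=Z$ on an independent event of probability $q$, and $T=\infty$ elsewhere. This is an unbiased pair with second moment $q$. It differs from the unique optimal pair, so $J(q)<q$.

The asymptotic relations follow from (3.13) and from $m(q)/q\sim z_q^2\sim2\log(1/q)$. ∎

**Proof of Theorem 3.3** (i). Assume (a). As above, a subsequence of $(K_n/\sigma,Z_n)$ converges to an unbiased pair, and $T$ has distribution $M$ on $A$. Relation (3.9) with $t=0$ shows that $M$ has mean zero.

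Put $F(x):=\Pr(A\cap\{Z\le x\})$. The integral of $T$ over a subevent of $A$ with probability $s$ is at least $\int_0^sM^{-1}$. Hence (3.10) implies (3.8).

(ii). Assume (b). The function $I:=I_M$ is continuous and concave, and vanishes at $0$ and $q$. It is not identically zero, because $F$ is not constant. It is therefore positive and locally Lipschitz on $(0,q)$.

Choose $x_0$ with $F(x_0)=q/2$. Let $G$ be the solution of
$$G'(x)=\min\{\varphi(x),I(G(x))\},\qquad G(x_0)=q/2,$$
on the maximal interval $(x_-,x_+)$ on which $0<G<q$. By (3.8) and the comparison theorem for differential inequalities, $G\ge F$ on $[x_0,x_+)$ and $G\le F$ on $(x_-,x_0]$.

It follows that $G(x)\to q$ as $x\uparrow x_+$. This holds by maximality if $x_+<\infty$, and by comparison otherwise. Likewise $G(x)\to0$ as $x\downarrow x_-$. Extend $G$ by these constants. Then $\rho:=G'$ is continuous, $\rho\le\varphi$ and $\int\rho=q$.

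(iii). Put $i:=\rho\circ G^{-1}$ on $(0,q)$ and $i(0)=i(q):=0$. Then $0\le i\le I$, and $i$ is continuous. We claim that $i$ is concave. (This is the criterion for log-concavity of $\rho$ used by Bobkov, 1996.)

Let $s\in(0,q)$. If $i(s)=I(s)$, a supporting line of $I$ at $s$ lies above $i$. If $i(s)<I(s)$, then $\rho=\varphi$ near $G^{-1}(s)$, and $i'=-G^{-1}$ is decreasing near $s$. In both cases some line touches $i$ at $s$ and lies above it nearby.

Suppose that $i$ fell below one of its chords. Consider the largest point of the chord's interval at which $i$ minus the chord is minimal. This is an interior point, so the touching line there is parallel to the chord. The difference is then constant near that point, which contradicts its choice. This proves the claim.

(iv). Consequently $\rho=i\circ G$ is absolutely continuous, with $\rho'=(i'\circ G)\rho$. Let $M_0$ be the image of $\rho(x)dx$ under $-\rho'/\rho$. Its quantile function is $-i'$. Hence $M_0$ has mass $q$ and mean zero, and $I_{M_0}=i\le I_M$.

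For two measures of equal mass and mean zero, this inequality is equivalent to the existence of a Markov kernel $N$ which carries $M_0$ into $M$ and satisfies $\int v\,N(y,dv)=y$ (Strassen, 1965; see Shaked and Shanthikumar, 2007, Section 3.A).

Construct $A$ from $\rho$ as described after (3.10). On $A$, draw $T$ from $N(-\rho'(Z)/\rho(Z),\cdot)$. This is an unbiased pair in which $T$ has distribution $M$ on $A$. Lemma 5.4 yields (a). ∎

**Remark 3.1** The optimal procedure leaves the efficient estimate unchanged if $|Z_n|>b$. Otherwise it abstains with probability $1-\rho_q(Z_n)/\varphi(Z_n)$, and shrinks towards $\kappa(P_0)$ if it answers. The bias due to selection cancels the bias due to shrinkage.

Since $\rho_q/\varphi$ is nondecreasing in $|x|$, the limiting probability of an answer is at least $q$ along every path. Requiring this along all paths would therefore not raise the bound.

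**Remark 3.2** Suppose, in Theorem 3.1(a), that the estimator sequence is regular, in the sense that its standardized error has the same vague limit along all paths. Then $\int e^{tx-t^2/2}\rho(x)dx=\pi_0$ for $t>0$. Hence $\rho=\pi_0\varphi$, the conditional mean of $T$ on $A$ is $Z$, and $V\ge\pi_0\sigma^2$. Independent abstention attains this bound.

**Remark 3.3** For $q<1$, no limit distribution in Theorem 3.3 is optimal for all convex losses. Define $c$ by $\int\min\{\varphi,c\}=q$. From (3.8) we obtain
$$\int|x|\,M(dx)=2\max I_M\ge2\max F'\ge2c.$$
Equality is attained with $\rho=\min\{\varphi,c\}$ and the estimator of Hodges' type $T=Z1_{\{\varphi(Z)<c\}}$ on $A$. The unique limit of least variance has the larger absolute moment $2\rho_q(0)$.

## 4 Applications to nonparametric problems

As in Pfanzagl (2001, Section 4), let
$$\mathfrak P_{n,a}:=\{P\in\mathfrak P:X(P_0;P)\le n^{-1/2}a\},\qquad r_n(a):=\sup_{P\in\mathfrak P_{n,a}}c_n|\kappa(P)-\kappa(P_0)|.$$
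We assume that $\mathfrak P$ is convex, that $\kappa$ is affine, and that
$$\lim_{n\to\infty}r_n(t)=\omega(t):=Ct^{2\alpha},\qquad t>0,\tag{4.1}$$
with $C>0$ and $0<\alpha<1/2$. We also assume that the modulus is attained symmetrically: for every $t>0$ and all large $n$ there are $P_n^\pm\in\mathfrak P$ such that
$$\begin{gathered}\frac{dP_n^\pm}{dP_0}=1\pm n^{-1/2}t\,g_{n,t},\qquad\int g_{n,t}^2\,dP_0\to1,\qquad\sup|g_{n,t}|=o(n^{1/2}),\\ c_n(\kappa(P_n^\pm)-\kappa(P_0))\to\pm\omega(t).\end{gathered}\tag{4.2}$$

The locally uniform asymptotic bias is
$$B_a:=\limsup_{u\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathfrak P_{n,a}}\Big|\int L_u[c_n(\kappa^{(n)}-\kappa(P))]\,dP^n\Big|.$$
Let $V_a(\varepsilon,q)$ be the infimum of $V$ over all estimator sequences with $B_a\le\varepsilon$ and $\pi_0\ge q$. Theorem 4.1 of Pfanzagl (2001) shows that $V_a(0,q)=\infty$. To describe the divergence, put
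$$S(\beta):=\sup_{t>0}\frac{\omega(t)-\beta}{t},\qquad\beta>0.$$
The supremum is attained at the point $t$ for which
$$\beta=\omega(t)-t\omega'(t)=(1-2\alpha)\omega(t),\qquad\text{and then}\quad S(\beta)=\omega'(t).\tag{4.3}$$
In particular, $S(\beta)$ is a constant multiple of $\beta^{-(1-2\alpha)/(2\alpha)}$.

**Theorem 4.1** *Let $\mathfrak P$ be convex and $\kappa$ affine, and assume (4.1) and (4.2). Then, for all $a>0$ and $q\in(0,1]$,*
$$V_a(\varepsilon,q)\sim J_0(q)\,S(\varepsilon/q)^2\qquad\text{as }\varepsilon\to0.\tag{4.4}$$

Here $\varepsilon/q$ plays the role of the bias given an answer. For $q=1$, relation (4.4) is a local counterpart of the trade-off of Low (1995).

The factor is $J_0$ rather than $J$ for the following reason. The model permits only small shifts in the direction which carries most of the variance. Only the first derivative of the bias in that direction is costly to control, and the higher terms can be removed with the help of a smoother statistic.

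**Proof** (i). *Lower bound.* Let $\beta:=\varepsilon/q$, and take $t$ from (4.3). As $\varepsilon\to0$ we have $t\to0$, so we may assume $t<a$. Then $P_n^\pm\in\mathfrak P_{n,a}$ for large $n$.

Put $Y_n:=n^{-1/2}\sum g_{n,t}(x_i)$. By (4.2), Lindeberg's theorem and the expansion of the logarithm, $Y_n$ is asymptotically standard normal under $P_0^n$. The logarithms of the likelihood ratios of $(P_n^\pm)^n$ are $\pm tY_n-t^2/2+o_{P_0^n}(1)$.

Consider an estimator sequence with $B_a\le\varepsilon$, $\pi_0\ge q$ and $V<\infty$. Lemmas 5.1 and 5.2(b) give a subsequential limit $(K,Z)$ of $(K_n,Y_n)$ with $\tilde q:=\Pr(A)\ge q$, $E[K^2;A]\le V$ and
$$\big|E[(K\mp\omega(t))e^{\pm tZ-t^2/2};A]\big|\le\varepsilon.$$
Taking the difference of these two expectations and using $\cosh\ge1$, we find
$$E[K\sinh tZ;A]\ge\tilde q\,\omega(t)-\varepsilon e^{t^2/2}\ge\tilde q\big(\omega(t)-\beta e^{t^2/2}\big).$$
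The $L_2$-norm of $\sinh tZ-tZ$ is $O(t^3)$. Hence the left side is at most $V^{1/2}(t\,m(\tilde q)^{1/2}+O(t^3))$. Divide by $\tilde qt$, and use $J_0(\tilde q)\ge J_0(q)$ and (4.3). This gives
$$V^{1/2}\big(J_0(q)^{-1/2}+O(t^2)\big)\ge S(\beta)\big(1-O(t^2)\big).$$
The remainder terms do not depend on the estimator sequence, so the lower bound in (4.4) follows.

(ii). *Linear approximation of $\kappa$.* This step uses the argument of Donoho and Liu (1991). Fix $t>0$ and $P_n\in\mathfrak P_{n,a}$. Assume that, along a subsequence,
$$c_n(\kappa(P_n)-\kappa(P_0))\to d,\qquad n^{1/2}\int g_{n,t}\,dP_n\to y.$$
Then $|d|\le\omega(a)$ and $|y|\le a$. For $0<\lambda<1$, the mixture $Q_n:=(1-\lambda)P_n^++\lambda P_n$ belongs to $\mathfrak P$, and
$$\limsup nX^2(P_0;Q_n)\le t_\lambda^2:=(1-\lambda)^2t^2+2\lambda(1-\lambda)ty+\lambda^2a^2.$$
By (4.1) and the continuity of $\omega$, we have $(1-\lambda)\omega(t)+\lambda d\le\omega(t_\lambda)$. Differentiation at $\lambda=0$ gives $d-\omega(t)\le\omega'(t)(y-t)$. Together with the same argument for $P_n^-$, this yields
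$$|d-\omega'(t)y|\le\omega(t)-t\omega'(t).\tag{4.5}$$

Moreover, by Schwarz's inequality,
$$\Big|\int g_{n,t}^2\,d(P_n-P_0)\Big|\le an^{-1/2}\sup|g_{n,t}|\Big(\int g_{n,t}^2dP_0\Big)^{1/2}\to0.$$
Hence the variance of $g_{n,t}$ under $P_n$ tends to $1$, and Lindeberg's theorem applies under $P_n$ as well.

(iii). *Construction.* Fix $\delta,\eta\in(0,1)$ and an integer $N\ge2$ with $N>2\alpha/(1-2\alpha)$. Now let $\beta:=(1-\delta)\varepsilon/q$, take $t$ from (4.3), and put $s:=(1-\delta)^{-1/2}S(\beta)$. Define $\tilde t$ by $\omega'(\tilde t)=\eta\delta^{1/2}s$, and put $\tilde\beta:=(1-2\alpha)\omega(\tilde t)$. The ratio $\tilde\beta/\beta$ does not depend on $\varepsilon$. As $\varepsilon\to0$, we have $s\to\infty$ and $s^{-N}=o(\beta)$.

With $n_1:=\lfloor(1-\delta)n\rfloor$, let
$$W_n:=n_1^{-1/2}\sum_{i\le n_1}g_{n,t}(x_i),\qquad\tilde W_n:=(n-n_1)^{-1/2}\sum_{i>n_1}g_{n,\tilde t}(x_i).$$
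For a normal variable $W$ with mean $\theta$ and variance $1$, put
$$Q(\theta):=\Pr\{|W|>z_q\},\qquad\mu(\theta):=\frac q{m(q)}E\big[W\,\big|\,|W|>z_q\big].$$
These functions are smooth, with $Q(0)=q$ and $\mu(0)=0$. The derivative of the conditional mean is the conditional variance, so $\mu'(0)=1$. Write
$$\mu(\theta)=\theta+\sum_{j=2}^N\gamma_j\theta^j+O(|\theta|^{N+1}).$$
Let $H_j$ be the Hermite polynomials, normalized by $EH_j(W)=\theta^j$. Define the estimator by
$$K_n:=s\Big(\frac q{m(q)}W_n-\sum_{j=2}^N\gamma_j\eta^jH_j(\tilde W_n)\Big)\quad\text{if }|W_n|>z_q,$$
and $K_n:=n$ otherwise. Under $P_0^n$, the statistics $W_n$ and $\tilde W_n$ are independent and asymptotically standard normal. By Lemma 5.1, $\pi_0=q$ and
$$V=s^2\Big(J_0(q)+q\sum_{j=2}^Nj!\,\gamma_j^2\eta^{2j}\Big).\tag{4.6}$$

(iv). *The bias.* Let $P_n\in\mathfrak P_{n,a}$. By (ii), every subsequence has a further subsequence with the following properties. The numbers $c_n(\kappa(P_n)-\kappa(P_0))$ tend to some $d$ with $|d|\le\omega(a)$. Under $P_n^n$, the statistics $W_n$ and $\tilde W_n$ tend to independent normal variables with variance $1$ and means $\theta,\tilde\theta\in[-a,a]$. Finally, by (4.5),
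$$|s\theta-d|\le\beta,\qquad|\eta s\tilde\theta-d|\le\tilde\beta.$$
The integral over $A$ of the limiting standardized error is
$$Q(\theta)\Big(s\theta-d+s\sum_{j=2}^N\gamma_j\big(\theta^j-(\eta\tilde\theta)^j\big)+O(s|\theta|^{N+1})\Big).\tag{4.7}$$

As $\varepsilon\to0$, both $\theta$ and $\eta\tilde\theta$ are $O(1/s)$, and their difference is $O(\beta/s)$. These estimates are uniform over all such limits. Hence the absolute value of (4.7) is at most
$$\big(q+O(1/s)\big)\big(\beta+O(\beta/s)+O(s^{-N})\big)=(1-\delta+o(1))\,\varepsilon.$$
This is at most $\varepsilon$ if $\varepsilon$ is small.

Fix such an $\varepsilon$. The second moments on $A$ of the limiting errors have a common bound $R$. For given $u$, choose $P_n$ approaching the supremum in the definition of $B_a$, and pass to a subsequence realizing the upper limit in $n$. By Lemma 5.2(a), that upper limit is at most $\varepsilon+4R/u$. Thus $B_a\le\varepsilon$.

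Finally, $s^2/S(\varepsilon/q)^2$ is a fixed power of $1-\delta$. The upper bound in (4.4) follows from (4.6) by letting first $\varepsilon$, and then $\eta$ and $\delta$, tend to zero. ∎

**Example 4.1** Let $\mathfrak P$ consist of the distributions on $(0,1)$ whose densities $p$ are positive and Lipschitz with constant $\ell$. Let $\kappa(P):=p(x_0)$ and $c_n:=n^{1/3}$. This is the case $k=0$ of Example 4.1 in Pfanzagl (2001), on an interval. Assume that the density of $P_0$ equals a constant $p_0$ on an interval around $x_0$.

If $|p(x_0)-p_0|=d$, then $|p(x)-p_0|\ge(d-\ell|x-x_0|)^+$ on that interval. Hence $X^2(P_0;P)\ge2d^3/(3\ell p_0)$ whenever $X(P_0;P)$ is small enough. It follows that
$$\limsup_{n\to\infty} r_n(t)\le\omega(t):=(3\ell p_0/2)^{1/3}t^{2/3}.$$

Conversely, put $h_n:=n^{-1/3}\omega(t)/\ell$. Let $\psi$ be a Lipschitz probability density with support inside the interval and away from $x_0$. Perturb the density of $P_0$ by
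$$\pm\ell\big((h_n-|x-x_0|)^+-h_n^2\psi(x)\big).$$
For large $n$ this gives members of $\mathfrak P$, and they satisfy (4.2). So (4.1) holds with $\alpha=1/3$, and $S(\beta)^2=2\ell p_0/(9\beta)$. Theorem 4.1 yields
$$\lim_{\varepsilon\to0}\varepsilon\,V_a(\varepsilon,q)=\frac{2\ell p_0}{9}\cdot\frac{q^3}{q+2z_q\varphi(z_q)}.$$

## 5 Auxiliary results

**Lemma 5.1** *Under $P_0^n$, every subsequential limit $K$ of $K_n$ in $\overline{\mathbf R}$ satisfies $\Pr(A)\ge\pi_0$ and $E[K^2;A]\le\overline V$. If the whole sequence converges, then $\Pr(A)=\pi_0$ and $E[K^2;A]=V=\overline V$.*

*If $V<\infty$ and the real statistics $Y_n$ are tight, there is a subsequence along which $(K_n,Y_n)\Rightarrow(K,Y)$ and $E[K^2;A]\le V$.*

**Proof** Along a convergent subsequence we have, for all but countably many $u$,
$$P_0^n\{|K_n|\le u\}\to\Pr\{|K|\le u\},\qquad\int L_u[K_n]^2dP_0^n\to EL_u[K]^2.$$
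All these quantities are nondecreasing in $u$. This proves the first two assertions.

For the third, choose $n_1<n_2<\dots$ with $\int L_j[K_{n_j}]^2dP_0^{n_j}\le V+1/j$, and extract a jointly convergent subsequence. Its limit satisfies $EL_u[K]^2\le V$ for all but countably many $u$. ∎

**Lemma 5.2** *(a) If $W_n\Rightarrow W$ in $\overline{\mathbf R}$ and $E[|W|;A]<\infty$, then for every $u>0$*
$$\limsup_{n\to\infty}\big|EL_u[W_n]-E[W;A]\big|\le2E\big[|W|;A\cap\{|W|\ge u/2\}\big].$$

*(b) Assume that, along a subsequence, $c_n(\kappa(P_n)-\kappa(P_0))\to d$ and $(K_n,dP_n^n/dP_0^n)\Rightarrow(K,\Lambda)$ under $P_0^n$. Assume that $E\Lambda=1$, $E\Lambda^2<\infty$ and $E[K^2;A]<\infty$. Then*
$$|E[(K-d)\Lambda;A]|\le B(P_n),$$
*with equality if the convergence holds along the whole sequence.*

**Proof** (a). Choose $v\in(u/2,u)$ with $\Pr\{|W|=v\}=0$. Then $EL_v[W_n]\to EL_v[W]$. The function $|L_u-L_v|$ is at most $|y|1_{[v,u]}(|y|)$, which is bounded and upper semicontinuous on $\overline{\mathbf R}$. Hence both $\limsup E|L_u[W_n]-L_v[W_n]|$ and $|EL_v[W]-E[W;A]|$ are at most $E[|W|;A\cap\{|W|\ge v\}]$.

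(b). Since $E\Lambda=1$, the likelihood ratios are uniformly integrable. Under $P_n^n$, the standardized error therefore converges in $\overline{\mathbf R}$ to the distribution $E[\Lambda1_{\{K-d\in\cdot\}}]$. By Schwarz's inequality, this distribution has a finite first moment on $\mathbf R$. Apply (a) and let $u\to\infty$. ∎

**Lemma 5.3** *Let $Z$ be standard normal and $E[T^2;A]<\infty$. If (3.9) holds on a nondegenerate interval, then (3.10) holds. If (3.10) holds, then*
$$E[Tf(Z);A]=\int f'\rho\tag{5.1}$$
*for every locally absolutely continuous $f$ such that $f$ and $f'$ grow at most exponentially. In particular, (3.9) then holds for all $t$.*

**Proof** Let $\rho_0\le\varphi$ be a density of $\Pr(A\cap\{Z\in\cdot\})$, and let $\nu$ be a density of the signed measure $E[T;A\cap\{Z\in\cdot\}]$. The function $\rho$ defined in (3.10) is absolutely continuous, with $\rho'=-\nu$ and $\rho(-\infty)=0$.

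Relation (3.9) says that $\int e^{tx}\nu(x)dx=t\int e^{tx}\rho_0(x)dx$. By Schwarz's inequality, both sides are entire functions of $t$. If they agree on an interval, they agree on the imaginary axis. By uniqueness of Fourier transforms, $\rho_0'=-\nu$ in the sense of distributions. Thus $\rho_0-\rho$ is almost everywhere constant. The behaviour at $-\infty$ shows that the constant is zero.

If (3.10) holds, then $0\le\rho\le\varphi$. Integration by parts in $E[Tf(Z);A]=-\int f\rho'$ therefore produces no boundary terms, and gives (5.1). The choice $f(x)=e^{tx}$ yields (3.9). ∎

The last lemma shows that no external randomization is needed.

**Lemma 5.4** *In the setting of Section 3, let $(T,Z)$ be an unbiased pair. There is an estimator sequence which is asymptotically unbiased along all paths and satisfies $K_n/\sigma\Rightarrow T$ under $P_0^n$.*

**Proof** We have $0<P_0\{\kappa^*>0\}<1$. Hence the largest atom of the statistic $\sum_{i\le\sqrt n}2^{-i}1_{\{\kappa^*(x_i)>0\}}$ under $P_0^n$ tends to zero. Let $U_n$ be this statistic, transformed by its own distribution function. Then $U_n\Rightarrow U$, where $U$ is uniform on $(0,1)$.

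For $g\in L_2(P_0)$ with mean zero, put $\Delta_n:=n^{-1/2}\sum g(x_i)$. The first $\lfloor\sqrt n\rfloor$ summands of $Z_n$ and $\Delta_n$ are negligible. Therefore $(Z_n,\Delta_n,U_n)\Rightarrow(Z,\Delta,U)$, where $(Z,\Delta)$ is normal and independent of $U$.

We may represent $T$ as $H(Z,U)$ with a Borel function $H$. Choose real step functions $H_j$, each built on finitely many rectangles, such that $H_j(Z,U)\to H(Z,U)$ in probability in $\overline{\mathbf R}$. Each $H_j$ is continuous almost everywhere, and weak convergence is metrizable. So if $j_n\to\infty$ slowly enough,
$$(H_{j_n}(Z_n,U_n),Z_n,U_n)\Rightarrow(H(Z,U),Z,U).$$
Put $K_n:=\sigma H_{j_n}(Z_n,U_n)$. This definition does not involve $g$. In every subsequential limit of $(K_n/\sigma,Z_n,U_n,\Delta_n)$, the first component equals $H(Z,U)$ almost surely. Hence the whole sequence converges.

Now consider a path with direction $g$, and put $t:=\sigma^{-1}\int g\kappa^*dP_0$. Then $\Delta-tZ$ is independent of $(Z,U)$. By (3.1), (3.2) and Lemma 5.2(b), the asymptotic bias along the path is
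$$\sigma\big|E[(T-t)e^{tZ-t^2/2};A]\big|=0.\qquad∎$$
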